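# A data-independent description of the central path of the self-dual embedding in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-dual embedding of de Klerk, Roos and Terlaky sorts semidefinite programs into three classes according to the limit of its central path. Their theorem is silent about the path before the limit, and it describes the third class only by what fails to exist.

In this paper the whole path is described, uniformly in the data. For $m$ inequality constraints and real matrices of order $n\ge2$, the path consists of at most $K$ pieces. On each piece it is, after a congruence, within a factor $e^K$ of a diagonal matrix of powers of the barrier parameter. Here $K\le 2^{(m+n)^{O(1)}}$ depends on $m$ and $n$ only, and every exponent is a fraction with denominator at most $2^n-1$. The last exponent of the homogenizing variable recovers the three classes, divides the third into three, and gives the exact order of growth of approximate solutions. The bound $2^n-1$ is attained, and exponentially many pieces can be necessary.

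*Keywords:* Semidefinite programming; Self-dual embedding; Central path; Duality gap; Weak infeasibility

## 1. Introduction

A self-dual embedding lets an interior point method start without a feasible point. The technique was introduced for linear programming (LP) in [22] and carried over to semidefinite programming (SDP) in [7, 13, 16]. The embedding of de Klerk, Roos and Terlaky [7] has a homogenizing variable $\tau$ and a complementary variable $\rho$. Their main theorem states that a maximally complementary solution, such as the limit of the central path, separates three cases:

(I) if $\tau>0$, there is an optimal primal–dual pair with zero duality gap;

(II) if $\rho>0$, the primal or the dual problem has an improving ray;

(III) if $\tau=\rho=0$, there is neither such a pair nor a ray.

We strengthen this theorem for the same embedding, without any regularity assumption. Let $\mu$ be the barrier parameter and, for matrices of order $n\geq 2$, put
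$$F_n=\{j/q:\ j,q\in\mathbb Z,\ 0\le j\le q,\ 1\le q\le 2^n-1\}.$$
We show that the graph of $\log\tau$ against $\log\mu$ stays within distance $K$ of a polygonal line with at most $K$ pieces, all with slopes in $F_n$. The number $K$ does not depend on the data. A corresponding description holds for all variables together, including the matrices.

The last slope $\sigma$ is $0$ in case (I) and $1$ in case (II). In case (III) it lies strictly between these values, and one of the following holds:

(IIIa) $\sigma<\frac12$, and the two objective values converge to a common finite limit with error $O(\mu^{1-2\sigma})$;

(IIIb) $\sigma=\frac12$, and they converge to distinct finite limits, which proves that the duality gap is positive or infinite;

(IIIc) $\sigma>\frac12$, and at least one of them diverges, which identifies an infeasible problem.

Throughout case (III), the smallest $\varepsilon$-solution has norm of exact order $\varepsilon^{-\sigma/(1-\sigma)}$.

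Case (III) has been studied before. Luo, Sturm and Zhang [13] compared the limiting objective values with the optimal values and used $\rho/\tau$ to detect pathologies. The inequalities behind (IIIa)–(IIIc) are theirs; see also [8, 19]. The status of a problem can be determined completely by solving larger or additional problems, using Ramana's dual [8] or facial reduction [12, 15]. Our subject is what the original path itself does.

The tail of the central path of a fixed strictly feasible SDP has also been studied. It converges [9], and a special class of degenerate problems is analysed by rescaling in [6]. Basu and Mohammad-Nezhad bound the rate of convergence [3], and they bound the denominators in the Puiseux expansion by $2^{O(m^2+n^2m+n^4)}$ [4]. Weighted paths are treated in [14].

Descriptions of the whole path by finitely many simple pieces are known for LP [20, 1, 2], where the exponents are $0$ and $1$. Preparation theorems [11] give piecewise monomial forms for scalar semialgebraic functions in general. Our contribution is the matrix form for SDP with data-independent constants, together with a sharp bound on the denominators of the exponents on every piece. This bound does not involve $m$.

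The material is arranged as follows. Section 2 derives two orthogonality properties of the path and finds the possible exponents of every curve that has them. Section 3 turns this into the uniform description. Section 4 contains the refined classification and the examples showing sharpness.

## 2. Orthogonality, exponents of the central path

Let $m\ge1$ and $n\ge2$. The symmetric $n\times n$ matrices $A_i,C$ and the vector $b\in\mathbb R^m$ are arbitrary. As in [7], consider
$$\text{(P)}\qquad p^*=\inf\{\operatorname{Tr}(CX):\ \operatorname{Tr}(A_iX)-z_i=b_i\ \ \forall i,\ \ X\succeq0,\ z\ge0\},$$
$$\text{(D)}\qquad d^*=\sup\{b^Ty:\ \textstyle\sum_i y_iA_i+S=C,\ \ S\succeq0,\ y\ge0\},$$
with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. A primal ray is an $X\succeq0$ with $\operatorname{Tr}(A_iX)\ge0$ for all $i$ and $\operatorname{Tr}(CX)<0$. A dual ray is a $y\ge0$ with $\sum_i y_iA_i\preceq0$ and $b^Ty>0$.

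The embedding of [7] minimizes $\theta\beta$ subject to
$$\begin{aligned}
z_i&=\operatorname{Tr}(A_iX)-\tau b_i+\theta\bar b_i\quad\forall i,\\
S&=-\textstyle\sum_i y_iA_i+\tau C-\theta\bar C,\\
\rho&=b^Ty-\operatorname{Tr}(CX)+\theta\alpha,\\
\nu&=-\bar b^Ty+\operatorname{Tr}(\bar CX)-\tau\alpha+\beta,
\end{aligned}\tag{1}$$
with $X,S\succeq0$ and all other variables nonnegative. Here
$$\bar b_i=b_i+1-\operatorname{Tr}A_i,\quad \bar C=C-I-\textstyle\sum_iA_i,\quad \alpha=1+\operatorname{Tr}C-\sum_i b_i,\quad \beta=m+n+2.$$

For each $\mu>0$, exactly one interior feasible point satisfies $XS=\mu I$ and $y_iz_i=\tau\rho=\theta\nu=\mu$ [7, 10]. These points form the central path. At $\mu=1$ we have $X=S=I$, and all scalar variables equal $1$.

The right-hand side of (1) has the form $Mu+\text{const}$, with $u=(y,X,\tau,\theta)$ and $M$ skew-symmetric. Taking the inner product with $u$ gives $\theta=\mu$, and hence $\nu=1$, on the path. The path is smooth, because the Jacobian of $Mu+\text{const}-\mu u^{-1}$ is a skew-symmetric operator plus a positive definite one.

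Put $N=m+n+1$. A *block matrix* is a block diagonal matrix with one $n\times n$ block followed by $m+1$ scalars. Along the path define
$$U(\mu)=\operatorname{diag}(X,z,\tau),\qquad V(\mu)=\operatorname{diag}(S,y,\rho)=\mu U(\mu)^{-1},$$
$$\kappa(\mu,\mu')=\mu'\operatorname{Tr}\big(U(\mu)U(\mu')^{-1}\big).\tag{2}$$

**Lemma 2.1** (Orthogonality). *With primes denoting values at $\mu'$,*
$$\kappa(\mu,\mu')=\tau'\operatorname{Tr}(CX)-\mu'\operatorname{Tr}(\bar CX)+\tau(\rho'-b^Ty')+\mu\,\bar b^Ty',\tag{3}$$
$$\kappa(\mu,\mu')+\kappa(\mu',\mu)=N(\mu+\mu').\tag{4}$$

**Proof.** We have $\kappa(\mu,\mu')=\operatorname{Tr}(XS')+z^Ty'+\tau\rho'$. Substitute $S'$ and $z$ from (1). The terms containing $A_i$ cancel, which gives (3). By the last two equations of (1), the sum of (3) and its mirror image is
$$\tau'\mu\alpha+\tau\mu'\alpha+\mu'(N-\tau\alpha)+\mu(N-\tau'\alpha)=N(\mu+\mu').\qquad\square$$

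We shall take limits of rescaled paths belonging to different data. Such a limit need not come from an embedding, so we isolate the properties that survive.

**Definition 2.1.** A map $U$ from $(0,\infty)$ to the positive definite block matrices is *admissible* if its kernel (2) satisfies (4) and every matrix $[\kappa(\mu_i,\mu_j')]_{i,j}$ has rank at most $4$.

The central path is admissible, because (3) is a sum of four products of a function of $\mu$ and a function of $\mu'$. If $U$ is admissible, then so are

- the curve $\mu U(\mu)^{-1}$, whose kernel is the transpose of $\kappa$;
- the curves $GU(c\mu)G^T$, for $c>0$ and nonsingular block matrices $G$.

Positive definite pointwise limits of admissible curves are also admissible. We call $U(c)^{-1/2}U(c\mu)U(c)^{-1/2}$ the *rescaling of $U$ at $c$*.

**Lemma 2.2.** (a) *If $U$ is admissible and $0<t\le1$, the eigenvalues $\lambda_i$ of $U(\mu)^{-1}U(t\mu)$ satisfy*
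$$t/(2N)\le\lambda_i\le2N,\qquad|\lambda_i-1|\le2N(1-t).$$

(b) *Every sequence of admissible curves with $U(1)=I$ has a subsequence that converges pointwise to an admissible curve.*

(c) *Every admissible curve is semialgebraic.*

**Proof.** Equation (4) reads $\sum_i(\lambda_i+t/\lambda_i)=N(1+t)$. This gives the first bounds in (a). It can be rewritten as
$$\sum_i(\lambda_i-\sqrt t)^2/\lambda_i=N(1-\sqrt t)^2,$$
so $|\lambda_i-1|\le(1+\sqrt{N\lambda_i})(1-\sqrt t)\le2N(1-t)$. Part (b) follows from (a) and the Arzelà–Ascoli theorem.

For (c), let $\mathcal M$ be the affine hull of the pairs $(U(\mu),\mu U(\mu)^{-1})$. By (4), the quadratic form $\operatorname{Tr}(\Delta U\,\Delta V)$ vanishes on the difference of any two of these pairs. By polarization it vanishes on all differences of points of $\mathcal M$.

Suppose that $\hat U\succ0$ and $(\hat U,\mu\hat U^{-1})\in\mathcal M$. Then the eigenvalues of $U(\mu)^{-1}\hat U$ satisfy $\sum_i(\lambda_i+1/\lambda_i)=2N$, so $\hat U=U(\mu)$. This is a semialgebraic description of the graph of $U$. $\square$

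Recall that a semialgebraic function of $\mu>0$ either vanishes near $0$ or equals $\mu^a(c+o(1))$ as $\mu\to0$, with $c\ne0$ and $a$ rational [5]. We call $a$ its *order*.

**Theorem 2.1** (Exponents). *Let $U$ be admissible. There are an orthogonal block matrix $Q$ and numbers $a_1,\dots,a_N\in F_n$ such that, with $D(\mu)=\operatorname{diag}(\mu^{a_i/2})$,*
$$\bar U=\lim_{\mu\to0}D(\mu)^{-1}Q^TU(\mu)QD(\mu)^{-1}\tag{5}$$
*exists and is positive definite. In particular, the order of $v^TU(\mu)v$ belongs to $F_n$ for every $v\ne0$.*

The proof has two steps: we first find the limit, and then bound the denominators.

**Lemma 2.3.** *The limit (5) exists and is positive definite for some $Q$ and some rational $a_i\in[0,1]$.*

**Proof.** By Lemma 2.2, each function $v^TU(\mu)v$ with $v\neq0$ has a rational order in $[0,1]$. Let $X(\mu)$ be the $n\times n$ block of $U(\mu)$. The sets
$$E_a=\{v\in\mathbb R^n:\ v^TX(\mu)v=O(\mu^a)\}$$
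are nested subspaces. Choose an orthonormal basis of $\mathbb R^n$ containing a basis of each of them, and change coordinates to it. Let $a_i$ be the order of $U_{ii}(\mu)$. Then $E_a$ is spanned by the basis vectors with $a_i\ge a$.

The matrix in (5) is semialgebraic and positive definite, and its diagonal has a positive limit. It is therefore bounded and converges to some $\bar U\succeq0$. From $U(t\mu)\preceq2NU(\mu)$ we get
$$D(t)\bar UD(t)\preceq2N\bar U\qquad(0<t\le1).\tag{6}$$
Hence $\ker\bar U$ is invariant under $D(\frac12)$.

If this kernel is nonzero, it contains an eigenvector $v$ of $D(\frac12)$. This vector lies in the $n\times n$ block and is supported on indices with one common value $a_i=a$. Then $v^TX(\mu)v=o(\mu^a)$, so $v\in E_{a'}$ for some $a'>a$. This contradicts the description of $E_{a'}$. $\square$

We call $D(t)\bar UD(t)$ the *tangent curve* of $U$. It is the limit of $D(\mu)^{-1}Q^TU(t\mu)QD(\mu)^{-1}$ as $\mu\to0$, so it is admissible.

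**Lemma 2.4.** *The numbers $a_1,\dots,a_N$ have a common denominator $q\le2^n-1$.*

**Proof.** *Step 1: the kernel of the tangent curve.* For $i,j\le n$ put
$$w_{ij}=(a_i+a_j)/2,\qquad P_{ij}=\bar U_{ij}(\bar U^{-1})_{ij},$$
and let $\Omega$ be the set of the $w_{ij}$. The matrix $P$ has row sums $1$, and $P\succeq0$ by the Schur product theorem. The tangent curve has kernel $\sum_w\pi(w)\,t^w(t')^{1-w}$, where
$$\pi(w)=\sum_{w_{ij}=w}P_{ij}+\#\{l>n:\ a_l=w\}.$$

Distinct powers of $t$ are linearly independent. The rank condition therefore says that $\pi$ is nonzero at no more than four points. Equation (4) gives
$$\pi(0)+\pi(1)=N,\qquad \pi(w)+\pi(1-w)=0\quad(0<w<1).$$
So at most three points of the support lie in $(0,1)$, and they come in pairs. Either $\pi$ vanishes on $(0,1)$, or it is nonzero there exactly at two points $s$ and $1-s$, with $\pi(s)=-\pi(1-s)>0$. In the latter case $1-s\in\Omega$.

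If $a_l\notin\Omega\cup\{0,1\}$, then $\pi(a_l)>0$, so $a_l=s$. Thus twice a common denominator of $a_1,\dots,a_n$ is a common denominator of all the $a_l$.

*Step 2: the ties almost determine the exponents.* A *tie* is a valid equation $a_i+a_j=a_{i'}+a_{j'}$ with all indices at most $n$. Let $\mathcal N$ be the space of vectors $\delta\in\mathbb R^n$ that satisfy every tie and have $\delta_i=0$ whenever $a_i\in\{0,1\}$.

For $\delta\in\mathcal N$, the function $\varphi(w_{ij})=(\delta_i+\delta_j)/2$ is well defined on $\Omega$. It vanishes at $0$ and $1$ if these belong to $\Omega$. Moreover,
$$\sum_{w\in\Omega}\pi(w)\varphi(w)^2\ \ge\ \tfrac14\sum_{i,j}P_{ij}(\delta_i+\delta_j)^2=\tfrac12\big(\|\delta\|^2+\delta^TP\delta\big)\ \ge\ \tfrac12\|\delta\|^2 .$$
If $\mathcal N\ne\{0\}$, it follows that $s$ exists, that $s\in\Omega$, and that
$$|\varphi(s)|>|\varphi(1-s)|\qquad\text{for all nonzero }\delta\in\mathcal N.\tag{7}$$
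In particular, the linear functional $\delta\mapsto\varphi(s)$ is then injective on $\mathcal N$, so $\dim\mathcal N=1$.

*Step 3: determinants.* Let $k$ be the number of indices $i\le n$ with $0<a_i<1$. Regard the ties as linear equations in these $k$ unknowns, with integer right-hand sides. Each row is a sum of two rows having at most one entry $+1$, at most one entry $-1$, and zeros elsewhere. Matrices with rows of the latter kind are totally unimodular. By multilinearity, minors of order $j$ of the system are at most $2^j$ in absolute value (a special case of [17]). Write $a=(a_1,\dots,a_n)$, and let $e$ be the all-one vector.

Suppose that $\mathcal N=\{0\}$. If $k\ge1$, both $0$ and $1$ occur in $a$, since otherwise $a$ or $e-a$ would be a nonzero element of $\mathcal N$. So $k\le n-2$ in any event. Cramer's rule and Step 1 give $q\le2^{k+1}\le2^{n-1}$.

Suppose now that $\dim\mathcal N=1$. The signed maximal minors of $k-1$ independent ties form an integer vector $\delta$ that spans $\mathcal N$, with $|\delta_i|\le2^{k-1}$. By (7), the integer
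$$\Delta=|2\varphi(s)+2\varphi(1-s)|$$
satisfies $1\le\Delta\le2^{k+1}-1$. There are two possibilities.

If both $0$ and $1$ occur in $a$, then $k\le n-2$. Write $s=w_{ij}$ and $1-s=w_{i'j'}$, and append the equation $a_i+a_j+a_{i'}+a_{j'}=2$ to the $k-1$ ties. The resulting determinant is $\pm\Delta$. Hence $q\le2\Delta\le2^n-2$.

Otherwise we may assume that $1$ does not occur in $a$, since passing to $\mu U(\mu)^{-1}$ replaces every $a_l$ by $1-a_l$. The value $0$ must then occur, because otherwise $e\in\mathcal N$, contrary to (7). So $k\le n-1$. Now $a$ is a nonzero element of $\mathcal N$, and after a change of sign $\delta=ca$ with $c>0$. This gives $\Delta=2c$ and $w_{ij}=(\delta_i+\delta_j)/\Delta$. All $a_l$ lie in $\Omega\cup\{0,1\}$, so we can take $q=\Delta\le2^n-1$. $\square$

This proves Theorem 2.1.

## 3. Uniform description of the central path

Call a positive number *moderate* if it depends only on $m$ and $n$ and is at most $2^{(m+n)^{O(1)}}$. For positive definite matrices, write $A\approx_cB$ if $c^{-1}B\preceq A\preceq cB$.

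**Theorem 3.1** (Uniform description). *There is a moderate number $K$ with the following property. For any data $(A_i,b,C)$, the interval $(0,1]$ is a union of at most $K$ intervals, on each of which the central path satisfies*
$$U(\mu)\ \approx_{e^K}\ G\operatorname{diag}(\mu^{a_1},\dots,\mu^{a_N})\,G^T.$$
*The nonsingular block matrix $G$ and the exponents $a_i\in F_n$ depend on the interval but not on $\mu$.*

Inversion gives the same description of $V(\mu)$, with exponents $1-a_i$. On the last interval, the numbers of exponents equal to $0$ and to $1$ are the ranks of the limits of $U$ and $V$.

The proof uses effective quantifier elimination. Call a first-order formula over the reals *short* if

- it has a bounded number of quantifier blocks and $(m+n)^{O(1)}$ variables, and
- its polynomials have integer coefficients, and their number, degrees and coefficient bit sizes are moderate.

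By [5, Theorem 14.16], a short formula is equivalent to a quantifier-free short formula. The central path is defined by a short formula in the data and $\mu$. So is its derivative, by the $\varepsilon$–$\delta$ definition.

**Lemma 3.1.** *Let the sets $E(\omega,T)\subset(0,\infty)$ be defined by a short formula in $\mu$, a parameter vector $\omega$, and $T\ge1$.*

(a) *Each $E(\omega,T)$ is a union of a moderate number of intervals, counting points as intervals.*

(b) *Suppose that, for each $T$, the ratios $\mu_2/\mu_1$ with $[\mu_1,\mu_2]\subset E(\omega,T)$ are bounded uniformly in $\omega$. Then there is a moderate $K$ such that these ratios are at most $T^K$ whenever $T\ge e^K$.*

**Proof.** Part (a) follows by eliminating quantifiers and counting the roots in $\mu$.

For (b), let $g(T)<\infty$ be the supremum of $1$ and the ratios. The condition $r<g(T)$ is a short formula in $(T,r)$. Eliminate its quantifiers and discard zero polynomials. The truth value changes at $r=g(T)$, so one of the remaining polynomials vanishes there.

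View these polynomials as polynomials in $r$. Their coefficients are integer polynomials in $T$ of moderate degree and bit size. For a sufficiently large moderate $K$ and $T\ge e^K$, all coefficients are at most $T^{K/2}$ in absolute value, and the leading ones are at least $\frac12$. Cauchy's root bound gives $g(T)\le1+2T^{K/2}\le T^K$. $\square$

In the next two lemmas, $W$ is either of the curves $U,V$ of an embedding. For $v\ne0$ put
$$f_v(x)=\log\big(v^TW(e^x)v\big),\qquad x\in\mathbb R.$$
Lemma 2.2(a) gives $|f_v'|\le2N$.

**Lemma 3.2.** *There is a moderate $K_1$ such that, for all data and all $v\neq 0$, we have $|f_v-\ell_v|\le K_1$ for some continuous piecewise linear function $\ell_v$ with at most $K_1$ pieces and slopes in $F_n$.*

**Proof.** Let $\omega$ consist of the data and $v$, and put
$$E(\omega,T)=\{\mu:\ \operatorname{dist}(f_v'(\log\mu),F_n)\ge1/T\}.$$
This set is defined by a short formula, since $f_v'(\log\mu)=\mu\,v^TW'(\mu)v/v^TW(\mu)v$ and $|F_n|\le4^n$.

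We check the hypothesis of Lemma 3.1(b). Suppose that for a fixed $T$ there are intervals, for varying $\omega$, whose ratios tend to infinity. On each interval, $f_v'$ stays in one component $J$ of the closed set $\{a:\operatorname{dist}(a,F_n)\ge1/T\}$. Along a subsequence, $J$ is the same.

Rescale each curve at the right endpoint $c$ of its interval, and replace $v$ by the unit vector in the direction of $W(c)^{1/2}v$. By Lemma 2.2(b), a subsequence converges to an admissible curve $\tilde W$ and a unit vector $\tilde v$. All difference quotients of $\log(\tilde v^T\tilde W(e^x)\tilde v)$ on $x\le0$ lie in $J$. So the order of $\tilde v^T\tilde W\tilde v$ lies in $J$, contrary to Theorem 2.1.

Lemma 3.1 now gives a moderate $K$ such that
$$\operatorname{meas}\{x:\ \operatorname{dist}(f_v'(x),F_n)\ge u\}\le K^2\log(1/u)\qquad(0<u\le e^{-K}).$$
For $u>e^{-K}$ the measure is at most $K^3$, and for $u>2N$ it is zero. Integration over $u$ yields
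$$\int_{\mathbb R}\operatorname{dist}(f_v'(x),F_n)\,dx\le K^2+2NK^3 .$$

Let $r(x)$ be the element of $F_n$ nearest to $f_v'(x)$, taking the smaller one if there are two. By Lemma 3.1(a), applied to each level set, $r$ is piecewise constant with a moderate number of pieces. Take $\ell_v(x)=f_v(0)+\int_0^xr$. $\square$

The breakpoints of $\ell_v$ depend on $v$. To obtain a statement about matrices, we show that the concave bends can be confined to a set that does not depend on $v$.

**Lemma 3.3.** *There is a moderate $K_2$ such that, for all data, one can remove from $\mathbb R$ at most $K_2$ intervals of length at most $K_2$ with the following effect. On each remaining interval, every $f_v$ is within $K_2$ of a convex function.*

**Proof.** Put $\gamma=(4^{n+1}N)^N$ and $\Gamma=(N\gamma)^4+1$.

*Step 1: tangent curves.* Consider the tangent curve of any admissible curve, and use the norm $\|v\|^2=v^T\bar Uv$. By (6), $D(\frac14)$ has operator norm at most $\sqrt{2N}$. Distinct elements of $F_n$ differ by at least $4^{-n}$, so the distinct eigenvalues $2^{-a}$ of $D(\frac14)$ differ by at least $4^{-n-1}$. By Lagrange interpolation, its spectral projections $\Pi_a$ have norm at most $\gamma$.

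Given $v$, choose $a$ with $\|\Pi_av\|\ge\|v\|/N$. For $T\ge1$,
$$T^{\pm a/2}\|\Pi_av\|=\|\Pi_aD(T^{\pm1})v\|\le\gamma\|D(T^{\pm1})v\|.$$
Multiplying these two inequalities and squaring, we find that $h(t)=v^TD(t)\bar UD(t)v$ satisfies
$$h(1)^2<\Gamma\,h(T)\,h(1/T)\qquad(v\ne0).\tag{8}$$

*Step 2: the exceptional set.* Let $\omega$ be the data. Let $E(\omega,T)$ be the set of $\mu$ for which some $v\ne0$ satisfies
$$\big(v^TW(\mu)v\big)^2\ge\Gamma\,\big(v^TW(T\mu)v\big)\big(v^TW(\mu/T)v\big).\tag{9}$$
This condition is a short formula, and it is invariant under congruence.

Suppose that for a fixed $T$ these sets contain intervals with unbounded ratios. Rescale at the right endpoints and pass to a limit. Since the unit sphere is compact, we obtain an admissible curve for which (9) has a solution $v\ne0$ at every $\mu\le1$. For the same reason, (9) then has a nonzero solution at $\mu=1$ for its tangent curve. This contradicts (8).

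So Lemma 3.1 applies, with a moderate $K$. Put $c=\log\Gamma+4K_1$, and fix a moderate
$$L>\max\{K,\ 2cK_14^n\}.$$
Remove the set $\log E(\omega,e^L)$. It consists of a moderate number of intervals of length at most $KL$.

*Step 3: convexity.* Let $\mathcal I$ be a remaining interval, and fix $v$. On $\mathcal I$, inequality (9) fails. By Lemma 3.2,
$$\Lambda(x):=\ell_v(x+L)+\ell_v(x-L)-2\ell_v(x)\ge-c\qquad(x\in\mathcal I).$$
Call $x$ *regular* if it is at distance more than $L$ from all breakpoints of $\ell_v$. We have $\Lambda=0$ at regular points, and the other points have measure at most $2K_1L$. For regular points $x_1<x_2$ of $\mathcal I$, direct integration gives
$$L^2\big(\ell_v'(x_2)-\ell_v'(x_1)\big)=\int_{x_1}^{x_2}\Lambda\ \ge\ -2cK_1L\ >\ -4^{-n}L^2.$$
Both slopes belong to $F_n$, so $\ell_v'(x_2)\ge\ell_v'(x_1)$.

Extend $\ell_v'$ from the regular points of $\mathcal I$ to a nondecreasing function from $\mathcal I$ to $[0,1]$. A suitable primitive of this function is convex and differs from $\ell_v$ by at most $2K_1L$. It differs from $f_v$ by at most $K_1+2K_1L$. $\square$

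**Proof of Theorem 3.1.** Apply Lemma 3.3 to both $U$ and $V$. The endpoints of the removed intervals cut the half-line $x\le0$ into a moderate number of closed intervals $\mathcal I$. We claim that on each of them there is a nonsingular block matrix $G$ for which $\hat U(x)=G^{-1}U(e^x)G^{-T}$ satisfies
$$\hat U(x)\approx_{c}\operatorname{Diag}\hat U(x),\qquad\text{with }\log c\text{ moderate}.\tag{10}$$
It suffices to compare $\hat U$ with some diagonal matrix, at the cost of squaring $c$.

Let $x_2$ be the right endpoint of $\mathcal I$. If $\mathcal I$ has length at most $K_2$, take $G=U(e^{x_2})^{1/2}$ and use Lemma 2.2(a).

Otherwise the interior of $\mathcal I$ avoids the removed intervals. Suppose first that $\mathcal I=[x_1,x_2]$. Choose $G=U(e^{x_2})^{1/2}O$, with $O$ an orthogonal block matrix, such that $\hat U(x_1)$ is diagonal. Let $H(x)$ be the diagonal matrix whose logarithm is affine in $x$ and which equals $\hat U(x)$ at $x_1$ and $x_2$. Lemma 3.3, for $U$ and for $V=e^xU^{-1}$, gives
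$$\hat U_{ii}(x)\le e^{2K_2}H_{ii}(x),\qquad(\hat U^{-1})_{ii}(x)\le e^{2K_2}H_{ii}(x)^{-1}.$$
Thus $H^{-1/2}\hat UH^{-1/2}$ and its inverse both have trace at most $Ne^{2K_2}$. This proves (10).

If $\mathcal I$ is unbounded, let $x_1\to-\infty$ and take a limit point of the matrices $O$. Relation (10) passes to the limit at each $x\in\mathcal I$.

Finally, each $\log\hat U_{ii}$ is a function $f_v$. Apply Lemma 3.2 to these $N$ functions, subdivide $\mathcal I$ at the breakpoints, and absorb the constant terms into $G$. $\square$

## 4. Self-dual embedding: the five cases

We first express $\tau(\mu)$ in terms of (P) and (D) alone. Let $\psi(\mu)$ be the largest $\hat\tau\ge0$ for which there are $\hat X\succeq0$ and $\hat y\ge0$ with
$$\begin{gathered}
\operatorname{Tr}\hat X+\textstyle\sum_i\hat y_i+\hat\tau\le1,\qquad \operatorname{Tr}(A_i\hat X)-\hat\tau b_i\ge-\mu\quad\forall i,\\
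\hat\tau C-\textstyle\sum_i\hat y_iA_i\succeq-\mu I,\qquad b^T\hat y-\operatorname{Tr}(C\hat X)\ge-\mu .
\end{gathered}\tag{11}$$

**Lemma 4.1.** *We have $c^{-1}\psi(\mu)\le\tau(\mu)\le c\,\psi(\mu)$ for $0<\mu\le1$. The constant $c$ depends only on $m$, $n$ and an upper bound for the absolute values of the data.*

**Proof.** Equation (4) with $\mu'=1$ gives $\operatorname{Tr}U(\mu)+\operatorname{Tr}V(\mu)\le2N$. By (1), the point $(X,y,\tau)/c$ of the path satisfies (11) for a suitable $c$. This is the second inequality.

Conversely, let $(\hat X,\hat y,\hat\tau)$ satisfy (11). Denote the left-hand sides of its last three conditions by $\hat z,\hat S,\hat\rho$. Skew-symmetry gives
$$z^T\hat y+\operatorname{Tr}(S\hat X)+\rho\hat\tau+\hat z^Ty+\operatorname{Tr}(\hat SX)+\hat\rho\tau=\mu\big(\bar b^T\hat y-\operatorname{Tr}(\bar C\hat X)+\alpha\hat\tau\big).$$
The first two terms are nonnegative, and the last three terms on the left sum to at least $-2N\mu$. Hence $\rho\hat\tau\le c\mu$, that is, $\hat\tau\le c\,\tau(\mu)$. $\square$

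An *$\varepsilon$-solution* is a pair $X\succeq0$, $y\ge0$ with
$$\operatorname{Tr}(A_iX)\ge b_i-\varepsilon\ \ \forall i,\qquad\textstyle\sum_i y_iA_i\preceq C+\varepsilon I,\qquad\operatorname{Tr}(CX)-b^Ty\le\varepsilon.$$
Let $R(\varepsilon)$ be the least value of $1+\operatorname{Tr}X+\sum_i y_i$ over all $\varepsilon$-solutions. Along the path, put
$$p(\mu)=\operatorname{Tr}(CX)/\tau,\qquad d(\mu)=b^Ty/\tau.$$

**Theorem 4.1.** *For any data, $\log\tau(\mu)$ is within $K_1$ of a continuous piecewise linear function of $\log\mu$ with at most $K_1$ pieces and slopes in $F_n$. Here $K_1\le2^{(m+n)^{O(1)}}$ depends only on $m$ and $n$. Let $\sigma$ be the slope as $\mu\to0$.*

*Cases (I), (II) and (III) are equivalent to $\sigma=0$, $\sigma=1$ and $0<\sigma<1$, respectively. If $\sigma<1$, then $R(\varepsilon)=\Theta(\varepsilon^{-\sigma/(1-\sigma)})$ as $\varepsilon\to0$, and:*

(a) *if $\sigma<\frac12$, then $p(\mu)$ and $d(\mu)$ converge to the same finite number in $[d^*,p^*]$, with error $O(\mu^{1-2\sigma})$;*

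(b) *if $\sigma=\frac12$, they have finite limits with $d^*\le\lim p(\mu)<\lim d(\mu)\le p^*$;*

(c) *if $\sigma>\frac12$, then $d(\mu)\to+\infty$ and (P) is infeasible, or $p(\mu)\to-\infty$ and (D) is infeasible.*

*In particular, if $p^*=d^*$ is finite, then $\sigma<\frac12$ and both objective values equal $p^*+O(\mu^{1/(2^n-1)})$. The constants in $O$ and $\Theta$ may depend on the data.*

**Proof.** The first assertion is Lemma 3.2, with $v$ the last unit vector. Consequently $\tau$ has order $\sigma$ and $\rho$ has order $1-\sigma$. The limit of the path has $\tau>0$ exactly when $\sigma=0$, and $\rho>0$ exactly when $\sigma=1$. The equivalences now follow from the theorem of [7] quoted in the Introduction.

Let $\sigma<1$. Dividing (11) by $\hat\tau$ shows that $R(\varepsilon)\le r$ if and only if $\psi(\varepsilon/r)\ge1/r$. By Lemma 4.1, $\psi(\mu)=\Theta(\mu^\sigma)$ on $(0,1]$. This gives the order of $R$.

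The functions $p$ and $d$ are semialgebraic, so they have limits in $[-\infty,\infty]$. The following comparison is from [13]. If $X^0$ is feasible for (P), then $\operatorname{Tr}(X^0S)\ge0$ and (1) give
$$d(\mu)\le\operatorname{Tr}(CX^0)-\rho\operatorname{Tr}(\bar CX^0).$$
Since $\rho\to0$, we get $\lim d\le p^*$. In the same way $\lim p\ge d^*$.

The third equation of (1) gives
$$d(\mu)-p(\mu)=\rho/\tau-\alpha\rho=O(\mu^{1-2\sigma}).\tag{12}$$
If $\sigma>0$, this difference is asymptotic to a positive multiple of $\mu^{1-2\sigma}$. This proves (c).

Next take $\mu'=\mu/2$ in (3). By (4) we have $0<\kappa(\mu,\mu')\le2N\mu$. Also $\tau\rho'=O(\mu)$, and the path is bounded. Hence $\tau'\operatorname{Tr}(CX)-\tau b^Ty'=O(\mu)$. Dividing by $\tau\tau'$ and using (12), we obtain
$$p(\mu)-p(\mu/2)=O(\mu^{1-2\sigma}).$$

For $\sigma<\frac12$, summing a geometric series proves (a). For $\sigma=\frac12$ we get $p(2^{-j})=O(j)$. A semialgebraic function with this growth cannot have negative order, so $p$ has a finite limit. Then (12) proves (b).

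Finally, if $p^*=d^*$ is finite, then (II), (b) and (c) are impossible. A fraction $\sigma<\frac12$ in $F_n$ satisfies $1-2\sigma\ge1/(2^n-1)$. $\square$

The next theorem shows that the quantitative parts of Theorems 3.1 and 4.1 cannot be improved much.

**Theorem 4.2** (Sharpness). (i) *For every $n\ge2$ there is a problem with $p^*=d^*=0$ and $\sigma=(2^{n-1}-1)/(2^n-1)$. So the bound on the denominators is attained. By (12), so is the rate $\mu^{1/(2^n-1)}$, for at least one of the two objective values.*

(ii) *Every fraction in $(0,1)$ with denominator at most $2^{n-2}$ is the number $\sigma$ of a problem of order $n$ in which (P) is infeasible and (D) is feasible.*

(iii) *For $r\geq1$, $n=2r+3$ and $m=3r+3$, the exponent of $\tau$ can alternate between $0$ and $1$ over $2^r$ arbitrarily long ranges of $\log\mu$. Hence Theorem 3.1 requires $K\ge2^r$.*

**Proof.** (i) We use a chain of the kind introduced by Sturm [18]:
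$$\min\{-X_{12}:\ X_{11}\le1,\ \ X_{jj}\le X_{1,j+1}\ (2\le j<n),\ \ X_{nn}\le0,\ \ X\succeq0\}.$$
Every feasible $X$ has $X_{12}=0$, so $p^*=0$. The dual is strictly feasible, as one sees by taking $y_1$ large and the other $y_i$ equal to $1$. So $d^*=0$. Put $J=2^{n-1}$. Theorem 4.1 gives $1-2\sigma\ge1/(2J-1)$, that is, $\sigma\le(J-1)/(2J-1)$.

Let $(X,y)$ be an $\varepsilon$-solution attaining $R(\varepsilon)$, with $\varepsilon$ small. We have $X_{nn}\le\varepsilon$ and $X_{jj}\le\varepsilon+\sqrt{2X_{j+1,j+1}}$. It follows that $X_{12}=O(\varepsilon^{1/J})$, and hence $b^Ty\ge-c_1\varepsilon^{1/J}$ for a constant $c_1>0$.

For $0<t\le1$ put $u=(1,t,t^2,t^4,\dots,t^{J/2})^T$. The matrix $uu^T$ has objective value $-t$. It violates only the constraint $X_{nn}\le0$, and does so by $t^J$. Pairing it with $\sum_i y_iA_i\preceq C+\varepsilon I$ gives
$$-t\ge b^Ty-R(\varepsilon)t^J-n\varepsilon.$$
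Taking $t=(c_1+n+1)\varepsilon^{1/J}$ shows that $R(\varepsilon)\ge c_2\varepsilon^{-(J-1)/J}$ with $c_2>0$. Therefore $\sigma\ge(J-1)/(2J-1)$.

(ii) Let $s=j/q\in(0,1)$ with $q\le2^k$ and $k=n-2$. We need a set $B\subset[0,1]$ with at most $n$ elements, containing $0$, $1$ and $s$, in which every $u\ne0,1$ is the midpoint of two distinct elements $u',u''$. The following construction is known from representations of geometric means [21].

Put the masses $q-j$, $j$ and $2^k-q$ at the points $0$, $1$ and $s$. Their barycentre is $s$. Repeat the following round $k$ times:

- If two of the three masses are odd, say $m_1\le m_2$ at $u_1,u_2$, replace them by $2m_1$ at $(u_1+u_2)/2$ and $m_2-m_1$ at $u_2$.
- Halve all three masses.

The barycentre is preserved, so at the end a unit mass sits at $s$. The last replacement with $u_1\ne u_2$ therefore has midpoint $s$. The set $B$ of all points used has at most $3+(k-1)=n$ elements, and it has the required property.

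Index the rows of $X$ by $B$, adding unused rows if necessary. Take $C=0$ and the constraints
$$X_{11}\le0,\qquad X_{ss}\ge1,\qquad X_{uu}\le nX_{u'u''}\quad(u\in B\setminus\{0,1\}).$$
Put $\hat X_{uu}=\mu^u$ and $\hat X_{uw}=\mu^{(u+w)/2}/n$ for distinct $u,w\in B$, with $\hat y=0$ and $\hat\tau=\mu^s$. After division by $n+1$, this point satisfies (11). So $\psi(\mu)\ge\mu^s/(n+1)$.

Conversely, for any solution of (11) put $g_u=\log\max\{1,\hat X_{uu}/\mu^u\}$. Then $g_0=g_1=0$ and
$$g_u\le\log(n+1)+(g_{u'}+g_{u''})/2.$$
Choose $M$ such that $M(u'-u'')^2/4>\log(n+1)$ for all $u\in B\setminus\{0,1\}$. Then $g_u-Mu(1-u)$ can attain its maximum over $B$ only at $0$ or $1$. Hence $g_s\le M/4$, and $\hat\tau\le\hat X_{ss}+\mu=O(\mu^s)$.

Lemma 4.1 gives $\sigma=s$. The point $y=0$ is feasible for (D). A feasible $X$ would form an optimal pair with it and force $\sigma=0$, so (P) is infeasible.

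(iii) We adapt the folding construction of [1]. Denote the diagonal entries of $X$ by $w,u_0,v_0,\dots,u_r,v_r$. For $M>0$, take $C=0$ and the constraints
$$e^{-3M}u_0\le0,\qquad v_0\le e^{-M/2}w,\qquad u_r\ge1,$$
$$u_{j+1}\le u_j,\qquad u_{j+1}\le v_j,\qquad v_{j+1}\le e^{-M/2^{j+2}}(u_j+v_j)\qquad(0\le j<r).$$
All data are at most $1$ in absolute value. For $x=\log\mu\in[-4M,-3M]$ define $\xi_0=x+3M$, $\zeta_0=-M/2$, and
$$\xi_{j+1}=\min(\xi_j,\zeta_j),\qquad\zeta_{j+1}=\max(\xi_j,\zeta_j)-M/2^{j+2}.$$
These numbers lie in $[-3M/2,0]$, so they exceed $x$.

By induction, every solution of (11) has $u_j\le ce^{\xi_j}$ and $v_j\le ce^{\zeta_j}$, with $c$ depending only on $r$. Conversely, the diagonal matrix with $w=1$, $u_j=e^{\xi_j}$, $v_j=e^{\zeta_j}$, together with $\hat y=0$ and $\hat\tau=e^{\xi_r}$, satisfies (11) after division by $n+1$. By Lemma 4.1, $\log\tau-\xi_r$ is bounded independently of $M$.

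The sum $\xi_j+\zeta_j$ has slope $1$ in $x$. The difference $\xi_0-\zeta_0$ runs through $[-M/2,M/2]$, and
$$\xi_{j+1}-\zeta_{j+1}=M/2^{j+2}-|\xi_j-\zeta_j|.$$
Hence $\xi_r$ has slopes alternately $0$ and $1$ on $2^r$ intervals of length $M/2^r$. For a fixed error and large $M$, any piecewise linear approximation needs a breakpoint within distance less than $M/2^{r+1}$ of each of the $2^r-1$ corners. $\square$

**Remark 1.** The description also applies to the iterates of path-following methods. Let an interior feasible point of (1) have $\theta=\mu$, and let its block matrices $U,V$ satisfy $\lambda_{\min}(UV)\ge\gamma\mu$ with $0<\gamma\le1$. The computation in Lemma 2.1 gives
$$\operatorname{Tr}(UV(\mu))+\operatorname{Tr}(U(\mu)V)\le2\beta\mu.$$
Thus $U\preceq2\beta U(\mu)$ and $V\preceq2\beta V(\mu)$. Since $U\succeq\gamma\mu V^{-1}$, it follows that $U\approx_{2\beta/\gamma}U(\mu)$. So Theorem 3.1 holds throughout this neighbourhood of the path, with the additional factor $2\beta/\gamma$.

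**Remark 2.** The implications (a)–(c) of Theorem 4.1 do not determine feasibility in general. By Theorem 4.2(ii), an infeasible (P) is compatible with every rational $\sigma\in(0,1)$. A complete determination of the status is provided by the methods of [8, 12, 15].

**Remark 3.** The number of pieces and the possible exponents are independent of the data, but the positions of the breakpoints are not. Theorem 4.2(iii) shows that the path can imitate case (I) or case (II) over an arbitrarily long range and then change. No polynomial-time classification is claimed here. The optimal value of $K$ between the two exponential bounds remains open.
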